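# A Power Law for the Number of Topics Selected by the Decomposed Normalized Maximum Likelihood Criterion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The decomposed normalized maximum likelihood (DNML) criterion of Wu, Sugawara and Yamanishi selects the number of topics in latent Dirichlet allocation (LDA) by minimizing a codelength over both that number and the topic labels. We determine what it selects when LDA is true. Suppose that there are $r\ge2$ topics, $V$ terms, and at least of order $V$ documents of length $N$. As $N$ and $V$ grow, the selected number has exact order

$$\min\Big\{V,\ (N/\log N)^{(r-1)/(r+1)}\Big\}.$$

The criterion is therefore inconsistent, but the true number of topics reappears in the exponent. For a fixed vocabulary we identify the selected number exactly, and it is generically $V$. We also prove that no additional data-independent penalty restores consistency, in contrast to the stochastic block model.

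**KEYWORDS:** Model selection; Latent Dirichlet allocation; MDL; Quantization

## 1 INTRODUCTION

### 1.1 Motivation

The DNML codelength [13, 15] describes latent labels $z$ by one normalized maximum likelihood (NML) code, and the data $x$ given $z$ by another. The criterion defined in [13, Section 2.2] minimizes their total length over $z$ and the number $K$ of labels. LDA [4] is its principal application.

In LDA every word token has its own label. Longer documents do not reveal these labels, so encoding the true ones costs a constant amount per token. The minimizer is free to invent cheaper labels, and may use more of them than there are topics. We ask: *how many labels does it use, and what property of the corpus does that number measure?*

The intuition behind the answer is a trade-off. With $K$ labels, the best labelling loses about $K^{-2/(r-1)}$ per token, while NML charges about $K\log N$ per document. Balancing the two gives the power law. A proof must show that no labelling does better, including one that depends on the whole corpus and exploits its noise.

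### 1.2 Contribution of This Paper

1) *The exact order of the selected number.* Theorem 3.1 gives matching upper and lower bounds, with no restriction on the candidates $K$ and no relation between $N$ and $V$. It also covers topics with restricted supports. There the exponent is determined by the largest number of topics that share a term.

2) *The exact limit for a fixed vocabulary.* Theorem 3.2 shows that DNML counts the classes of terms on which all topics are proportional.

3) *Impossibility of repair by a penalty.* Theorem 3.3 shows that the criterion remains inconsistent after adding any function of $K$ and the corpus dimensions. The power law also holds for the exact NML of the complete variables, over a wide range of candidates. It is therefore not an effect of the decomposition.

### 1.3 Related Work

Wu et al. [13] compare DNML with NML for finite mixtures and study its selections for LDA experimentally. The closest theoretical work is by Cerqueira and Baptistão [6], who prove that DNML with an added penalty is strongly consistent for the stochastic block model. Theorem 3.3 rules out an analogue for LDA. Other methods do recover the number of topics, for example under anchor-word assumptions [3].

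Optimizing over labels is known to bias mixture estimates [5, 10]. Complete-likelihood criteria can also target a number of classes different from the number of components [2]. Inconsistency is known for NML estimation of Markov order [7] and for the cluster count of a Dirichlet process mixture [11]. We know of no earlier growth law for the number of topics selected by a complete-variable criterion.

The exponent $2/(r-1)$ is familiar from channel degrading. Reducing the output of an $r$-input channel to $K$ letters loses $O(K^{-2/(r-1)})$ mutual information [9], and this is tight in the worst case [12]. In our setting those results concern labels that depend on the term alone, and Lemma 4.2 is a variant of the upper bound. Our converse allows arbitrary partitions of the document–term table.

We also borrow the Hellinger affinity argument of Barron and Cover [1] and the tilted representation of multinomial NML used by Yang and Barron [16]. The random determinant estimate in Appendix A is of a classical type; see Gressman [8].

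## 2 THE DNML CRITERION FOR LDA

### 2.1 Generative Process

Write $[m]=\{1,\dots,m\}$. Fix $r\ge2$, $\alpha,\beta>0$, $\rho\ge1$, and a family $\mathcal T$ of nonempty sets with union $[r]$. Each term $v\in[V]$ has a set $T_v\in\mathcal T$ of topics that may use it. Each member of $\mathcal T$ is assigned to at least $V/\rho$ terms.

1. For $j\in[r]$, draw a topic $\phi_j\sim\mathrm{Dir}(\beta)$ on $\{v:j\in T_v\}$.
2. For $d\in[D]$, draw $\theta_d\sim\mathrm{Dir}(\alpha)$ on $[r]$. Then draw $x_{d1},\dots,x_{dN}$ independently from $p_d=\sum_j\theta_{dj}\phi_j$.

The Dirichlet draws are symmetric and independent. Put

$$t=\max_{T\in\mathcal T}|T|,\qquad s=t-1,\qquad n=DN,$$

and assume $t\ge2$. *Standard LDA* is the case $\mathcal T=\{[r]\}$, where $t=r$.

Unless stated otherwise, $N,D,V\to\infty$ with $V\le\rho D$. "W.h.p." means with probability tending to one. The letters $c,C$ denote positive constants that depend only on the fixed parameters and may change between occurrences.

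### 2.2 Definition of the Selected Model

Given labels $z=(z_{di})\in[K]^n$, let $n_k$ count the tokens with label $k$. Let $n_{dk}$ count those in document $d$, and $n_{kv}$ those equal to term $v$. By [13, Theorem 3.3], the DNML codelength is

$$\mathcal L(z,K)=F(z)+D\log C_{\rm MN}(N,K)+\sum_k\log C_{\rm MN}(n_k,V),$$

where

$$F(z)=\sum_{d,k}n_{dk}\log\frac N{n_{dk}}+\sum_{k,v}n_{kv}\log\frac{n_k}{n_{kv}}$$

is the minimized negative complete log-likelihood, and

$$C_{\rm MN}(m,K)=\sum_{m_1+\dots+m_K=m}\frac{m!}{m^m}\prod_k\frac{m_k^{m_k}}{m_k!}\qquad(0^0=1).$$

Let $(\hat z,\hat K)$ be any minimizer over all $K\ge1$ and all $z$. Deleting an unused label strictly decreases $\mathcal L$, so a minimizer exists and $\hat K\le n$. We compare codelengths with

$$\mathcal L_0=-\sum_{d,i}\log p_d(x_{di}).$$

## 3 THE SELECTED NUMBER OF TOPICS

### 3.1 Growing Vocabulary

**THEOREM 3.1.** *Let*

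$$K_*=\min\Big\{V,\ (N/\log N)^{(t-1)/(t+1)}\Big\}.$$

*W.h.p., every minimizer satisfies the following.*

*(i) $cK_*\le\hat K\le CK_*$.*

*(ii) For every set of at most $cK_*$ labels, at least $cn$ tokens have labels outside that set.*

*(iii) $cDK_*\log N\le\mathcal L(\hat z,\hat K)-\mathcal L_0\le CDK_*\log N$.*

By (ii), the excess topics cannot be removed by discarding a vanishing fraction of the corpus. By (i), if $V\ge N$ then

$$\frac{\log N+\log\hat K}{\log N-\log\hat K}\longrightarrow t\quad\text{in probability}.$$

For standard LDA, rounding this ratio thus gives a consistent estimator of $r$.

### 3.2 Fixed Vocabulary

Put $w_v=\sum_j\phi_{jv}$. Call $u_v=(\phi_{jv}/w_v)_{j\in[r]}$ the *profile* of term $v$, so that $p_d(v)=w_v\langle\theta_d,u_v\rangle$.

**THEOREM 3.2.** *Fix $V$ and arbitrary topics $\phi_1,\dots,\phi_r$ with all $w_v>0$. Suppose that there are exactly $R\ge2$ distinct profiles. As $N,D\to\infty$, we have $\hat K=R$ w.h.p.*

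Topics with disjoint supports have $R=r$, and DNML is then consistent. Topics drawn from the standard LDA prior have $R=V$ almost surely.

### 3.3 Additional Penalties

**THEOREM 3.3.** *Consider standard LDA. Fix $\beta$, a sequence $(N,D,V)$ as in Section 2.1, and any real function $\pi(K)=\pi(K,N,D,V)$. There are $r\ge2$ and $\alpha>0$ for which minimizing $\mathcal L(z,K)+\pi(K)$ is not a consistent estimator of $r$.*

### 3.4 Other Criteria

**COROLLARY 3.4.** *Theorem 3.1 also holds in the following cases.*

*(a) For each $K\le n$, the labels are chosen to minimize $F$, and $\mathcal L$ is then minimized over $K$, as in [6].*

*(b) DNML is replaced by the exact NML codelength $F(z)+\log\sum_{x',z'}e^{-F(x',z')}$, and the candidates are $K\le c_0N$ for a sufficiently small constant $c_0$.*

## 4 BOUNDS ON THE CODELENGTH

### 4.1 Upper Bounds

**LEMMA 4.1.** *For $N\ge2$ and all $z,K$,*

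$$D\Big(\frac{K-1}2\log\Big(1+\frac NK\Big)-2K\Big)\le D\log C_{\rm MN}(N,K)\le\mathcal L(z,K)-F(z)\le CKD\log N.$$

*Proof.* Each summand of $C_{\rm MN}$ is a probability. Counting summands gives $\log C_{\rm MN}(N,K)\le K\log(N+1)$ and

$$\log C_{\rm MN}(n_k,V)\le V\log\big(e(1+n/V)\big)\le CD\log N.$$

The last step uses monotonicity in $V$ and $V\le\rho D$.

For the lower bound, use $N!\ge\sqrt N(N/e)^N$ and $m!\le e\sqrt{m+1}(m/e)^m$. With the AM–GM inequality, these show that each summand of $C_{\rm MN}(N,K)$ is at least $\sqrt Ne^{-K}(1+N/K)^{-K/2}$. There are at least $(1+N/K)^{K-1}$ summands, and $1+N/K\le2N$. □

**LEMMA 4.2.** *Let $0<\delta\le1$. There is a labelling with at most $C\delta^{-s}$ labels such that $F(z)-\mathcal L_0\le8rn\delta^2$ with probability at least $1-(4rn\delta^2)^{-1}$.*

*Proof.* Condition on $\theta,\phi$. Put $\bar u_{vj}=\delta^2\lceil\sqrt{u_{vj}}/\delta\rceil^2$, and label each occurrence of $v$ by the vector $\bar u_v$. The vector $\sqrt{u_v}$ lies on the unit sphere of $\mathbb R^{T_v}$, which meets $O(\delta^{-s})$ grid cubes of side $\delta$. This bounds the number of labels.

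Let $q_d(v)=w_v\langle\theta_d,\bar u_v\rangle\ge p_d(v)$ and $Z_d=\sum_vq_d(v)$. Since $(\bar u_{vj}-u_{vj})^2\le4\delta^2\bar u_{vj}$, Cauchy–Schwarz gives

$$\sum_v\frac{(q_d(v)-p_d(v))^2}{q_d(v)}\le4r\delta^2.\tag{1}$$

Under $q_d/Z_d$, the law of the term given its label does not depend on $d$. These distributions therefore belong to the model over which $F$ is minimized. With $y_{di}=p_d(x_{di})/q_d(x_{di})$, we obtain

$$F(z)-\mathcal L_0\le\sum_{d,i}\log(y_{di}Z_d)\le\sum_{d,i}(y_{di}+Z_d-2).$$

The last summands are independent. Each has mean equal to the left side of (1), and variance at most $\mathbb E(1-y_{di})^2\le4r\delta^2$. Apply Chebyshev's inequality. □

### 4.2 Lower Bounds

Put $P(d,v)=p_d(v)/D$. A map $g:[D]\times[V]\to[K]$ defines the distribution

$$J_g(d,k,v)=P(d,v)\mathbf 1\{k=g(d,v)\}.$$

Call a distribution $Q$ on these triples *Markov* if $Q(d,k,v)=Q(d,k)Q(v\mid k)$. The fitted model

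$$Q_z(d,k,v)=\frac{n_{dk}n_{kv}}{n\,n_k},$$

taken to be zero if $n_k=0$, is Markov. It satisfies

$$F(z)-\mathcal L_0=\sum_{d,i}\log\frac{P(d,x_{di})}{Q_z(d,z_{di},x_{di})}.\tag{2}$$

Write $h^2(J,Q)=\sum(\sqrt J-\sqrt Q)^2$. We use the standard facts that $h^2\le\mathrm{KL}$ and that total variation distance is at most $h$.

The first proposition bounds the approximation error.

**PROPOSITION 4.3.** *There is $c_1>0$ for which the following holds w.h.p. For all $K$, all maps $g$, all Markov $Q$, and all $I\subset[K]$ with $1\le|I|\le c_1V$ and $P(g\notin I)\le c_1$,*

$$h^2(J_g,Q)\ge c_1|I|^{-2/s}.$$

The second bounds the gain from fitting noise. Its double logarithm is what lets the NML penalty dominate that gain.

**PROPOSITION 4.4.** *Let $p_1,\dots,p_D$ be arbitrary. With probability at least $1-Ce^{-D}$, for every $K$ and every $z\in[K]^n$ there is a map $g$ with*

$$F(z)-\mathcal L_0\ge\frac n6h^2(J_g,Q_z)-CK(D+V)\log\log(16+N/K).$$

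*Here $C$ is absolute.*

The third excludes very large models.

**PROPOSITION 4.5.** *In the setting of Theorem 3.1 or 3.2, for each $c_0>0$ there is $c>0$ such that, w.h.p., $\mathcal L(z,K)-\mathcal L_0\ge cn$ for all $c_0N<K\le n$ and all $z$.*

The three propositions are proved in the Appendix.

Lemma 4.1 and Proposition 4.4 have the following consequence. For each $\eta\in(0,1)$ there is $c_0\in(0,1/e)$ such that, w.h.p., for all $2\le K\le c_0N$ and all $z$,

$$\mathcal L(z,K)-\mathcal L_0\ge\frac n6h^2(J_g,Q_z)+\frac{1-\eta}2D(K-1)\log\frac NK.\tag{3}$$

## 5 PROOFS OF THE MAIN RESULTS

### 5.1 Proof of Theorem 3.1

We first show that, w.h.p.,

$$\mathcal L(\hat z,\hat K)-\mathcal L_0\le C_1DK_*\log N=o(n).\tag{4}$$

If $K_*=V$, take $z=x$, for which $F(z)\le\mathcal L_0$. Otherwise apply Lemma 4.2 with $\delta=K_*^{-1/s}$, so that $n\delta^2=DK_*\log N$. In both cases Lemma 4.1 gives (4).

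Take $c_0$ from (3) with $\eta=1/2$. Proposition 4.5 and (4) give $\hat K\le c_0N$. Propositions 4.3 and 4.4 with $I=\{1\}$ exclude $\hat K=1$. Thus (3) applies to the minimizer, and

$$(\hat K-1)\log\frac N{\hat K}\le4C_1K_*\log N,\qquad h^2(J_g,Q_{\hat z})\le\frac{6C_1K_*\log N}N\le6C_1K_*^{-2/s}.\tag{5}$$

Since $\log(N/\hat K)\ge1$, the first inequality gives $\hat K\le N^{1-1/(s+2)}$ for large $N$. Hence

$$\log(N/\hat K)\ge\frac{\log N}{s+2}.\tag{6}$$

Substituting (6) into (5) gives $\hat K\le CK_*$.

Now let $|I|\le cK_*$ with $c$ small. Proposition 4.3 and (5) force $P(g\notin I)>c_1$. Because $K_*\to\infty$,

$$\frac1n\sum_{k\notin I}n_k=Q_{\hat z}(k\notin I)\ge c_1-h(J_g,Q_{\hat z})\ge c_1/2$$

eventually. This proves (ii), and hence the lower bound in (i). Part (iii) follows from (3), (4), (6) and (i). □

### 5.2 Proof of Theorem 3.2

Label each token by its profile. The true distributions then belong to the fitted model, so $F(z)\le\mathcal L_0$. For fixed $R$, we have $\log C_{\rm MN}(N,R)=\frac{R-1}2\log N+O(1)$ [14]. The remaining penalty is at most $RV\log(n+1)=o(D\log N)$. Therefore

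$$\mathcal L(\hat z,\hat K)-\mathcal L_0\le\Big(\frac{R-1}2+o(1)\Big)D\log N.\tag{7}$$

Apply (3) with $\eta=1/(2R)$. The function $(K-1)\log(N/K)$ increases for $K\le N/e$. Every $K$ with $R<K\le c_0N$ therefore has excess codelength at least $\big(\frac{R-1/2}2-o(1)\big)D\log N$, which exceeds (7). Proposition 4.5 excludes $K>c_0N$.

Let $K<R$, and choose one term of each profile. For every map $g$ and every document, two chosen terms share a label. Thus some triple $(k,v,v')$ has $g(d,v)=g(d,v')=k$ for at least $D/R^3$ documents.

For Markov $Q$, the vectors $(\sqrt{DQ(d,k,v)},\sqrt{DQ(d,k,v')})$ all lie on one line through the origin. In contrast, the vector $y_d=(\sqrt{p_d(v)},\sqrt{p_d(v')})$ is almost surely nonzero, and its direction has no atoms because $u_v\ne u_{v'}$.

Apply the Glivenko–Cantelli theorem to the direction and length of $y_d$. There is $\varepsilon>0$ such that, w.h.p., for each pair $v,v'$, every line through the origin is within $\varepsilon$ of fewer than $D/(2R^3)$ of the $y_d$. Hence $h^2(J_g,Q)\ge\varepsilon^2/(2R^3)$ for all $g,Q$. By Proposition 4.4 the excess codelength is at least $cn$, which again exceeds (7). □

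### 5.3 Proof of Theorem 3.3

Suppose that the estimator is consistent for $(r,\alpha)=(2,1)$. Under that model, Propositions 4.3 and 4.4 give a constant $a>0$ with

$$\min_z\mathcal L(z,2)\ge\mathcal L_0+3an\quad\text{w.h.p.}$$

Lemmas 4.1 and 4.2, with small fixed $\delta$, give a fixed $R\ge3$ with $\min_z\mathcal L(z,R)\le\mathcal L_0+an$ w.h.p. Consistency thus forces $\pi(R)-\pi(2)\ge2an$ eventually.

Now take $r=R$. Give every token the same label, and compare the fitted term distribution with $w_v/R$. This gives

$$F(z)-\mathcal L_0\le N\sum_d\log\big(R\max_j\theta_{dj}\big).$$

The summands are independent and bounded, and their mean tends to zero as $\alpha\to\infty$. For a large fixed $\alpha$, we therefore have $\min_z\mathcal L(z,2)\le\mathcal L_0+an$ w.h.p. Proposition 4.4 gives $\min_z\mathcal L(z,R)\ge\mathcal L_0-o(n)$. The penalized criterion thus prefers $2$ to the true value $R$ w.h.p. □

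### 5.4 Proof of Corollary 3.4

In (a), bound (4) persists because Lemma 4.1 is uniform in $z$. All our lower bounds are uniform in $z$ as well.

In (b), summing over $x'$ first shows that the normalizer is $C_{\rm MN}(N,K)^D$ times an average of products $\prod_kC_{\rm MN}(n_k,V)$. Its logarithm therefore obeys the bounds of Lemma 4.1. Section 5.1 applies, with the restriction on $K$ replacing Proposition 4.5. □

## 6 DISCUSSION

For the empirical distribution of document, label and term,

$$F(z)/n=H(v\mid d)+I(d;v\mid k)+H(k\mid d,v).$$

The first term does not depend on the labels. At the population level, the true labels make the second term zero but leave the third positive. The labelling in Lemma 4.2 makes the third term zero and reduces the second by quantizing profiles. These form a set of dimension $t-1$, which explains why the exponent measures the sharing of terms among topics.

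Our results do not contradict the experiments in [13], which use small candidate sets and do not report a global search over labels. The theorems are asymptotic, and their constants depend on $\alpha$ and $\beta$. They do not describe the number selected when labels are sampled from a fitted posterior.

## 7 CONCLUSION

For LDA, the number of topics minimizing the DNML codelength follows a power law in the document length until it reaches the order of the vocabulary size. No data-independent penalty makes it consistent, although for standard LDA with a large vocabulary its exponent identifies the true number. The leading constant, the regime $V/D\to\infty$, and the analogous question for mixed membership block models remain open.

## APPENDIX

### A. Proof of Proposition 4.3

We first treat a single label in a continuous model. Fix a cube $\Omega=[0,B_0]^s$, and put $\kappa(\xi,\zeta)=1+\langle\xi,\zeta\rangle$ on $\Omega^2$. Thus $1\le\kappa\le C$. Below, $|\cdot|$ denotes Lebesgue measure for Euclidean sets, and $\|\cdot\|$ is the $L^2$ norm.

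**LEMMA A.1.** *For every measurable $S\subset\Omega^2$ and every $u(\xi,\zeta)=a(\xi)b(\zeta)$ with nonnegative $a,b\in L^2(\Omega)$,*

$$\|\sqrt\kappa\,\mathbf 1_S-u\|^2\ge c|S|^{1+2/s}.$$

*Proof.* **Step 1: random determinants.** Let $\xi_0,\dots,\xi_{s+1}$ be independent and uniform on a set $A$ with $|A|>0$. Let $\Delta_i$ be the absolute determinant with rows $(1,\xi_l)$, $l\ne i$. These determinants are almost surely positive.

Put $p_0=1/(2s+4)$. By symmetry, $\Delta_{s+1}$ is the largest with probability at least $2p_0$. On that event, Cramer's rule places $\xi_{s+1}$ in

$$\Big\{\xi_0+\sum_{i=1}^s\lambda_i(\xi_i-\xi_0):|\lambda_i|\le1\Big\},$$

a set of volume $2^s\Delta_{s+1}$. The probability that $\Delta_{s+1}$ is both largest and at most $2^{-s}p_0|A|$ is therefore at most $p_0$. Hence

$$\Pr\big(\Delta_{s+1}>2^{-s}p_0|A|\big)\ge p_0.\tag{8}$$

**Step 2: rectangles.** We claim that, for measurable $A,B\subset\Omega$,

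$$\int_{A\times B}(\sqrt\kappa-u)^2\ge c(|A||B|)^{1+2/s}.\tag{9}$$

Assume $|A||B|>0$, and let $\varepsilon^2$ be the average of the integrand. The claim is immediate if $\varepsilon>1$, so assume $\varepsilon\le1$.

Draw $\xi_0,\dots,\xi_s$ from $A$ and $\zeta_0,\dots,\zeta_s$ from $B$, independently and uniformly. The matrix $M=(\kappa(\xi_i,\zeta_j))$ is the product of the matrix with rows $(1,\xi_i)$ and the matrix with columns $(1,\zeta_j)$. By (8), $|\det M|\ge c|A||B|$ with probability at least $p_0^2$.

By Markov's inequality, with probability greater than $1-p_0^2$, all $(s+1)^2$ pairs satisfy $|\sqrt\kappa-u|\le C\varepsilon$. Then $M$ is within $C\varepsilon$ of the matrix $(a(\xi_i)^2b(\zeta_j)^2)$, whose rank is at most one. So $s$ singular values of $M$ are at most $C\varepsilon$, and the remaining one is bounded.

The two events intersect. Thus $c|A||B|\le C\varepsilon^s$, which is (9).

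**Step 3: arbitrary sets.** Put $f=\sqrt\kappa\,\mathbf 1_S$. Since $\|f\|^2\ge|S|$ and $|S|$ is bounded, we may assume that $|S|>0$ and $\|f-u\|\le\|f\|/10$.

Under the probability density $u^2/\|u\|^2$, the variables $a(\xi)$ and $b(\zeta)$ are independent. Let $a_0,b_0$ be their medians. The event $\{u\le a_0b_0\}$ has probability at least $1/4$. On $\{u\le1/2\}$ we have $u\le|f-u|$, so this second event has probability at most $1/81$. It follows that $a_0b_0>1/2$.

Let $A=\{a\ge a_0\}$ and $B=\{b\ge b_0\}$. Then

$$\|f\mathbf 1_{A\times B}\|\ge\tfrac12\|u\|-\|f-u\|\ge0.35\|f\|,$$

so $|A||B|\ge c|S|$. On $A\times B$ we have $u>1/2$. Hence $|\sqrt\kappa-u|\le C|f-u|$ there, both inside and outside $S$. Apply (9). □

We now pass to the corpus. Renumber the topics so that $[t]\in\mathcal T$. For terms with $T_v=[t]$,

$$P(d,v)=\frac{\theta_{dt}\phi_{tv}}D\kappa(\xi_d,\zeta_v),\qquad \xi_d=\Big(\frac{\theta_{dj}}{\theta_{dt}}\Big)_{j\le s},\quad \zeta_v=\Big(\frac{\phi_{jv}}{\phi_{tv}}\Big)_{j\le s}.$$

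**Selecting documents and terms.** Represent $\theta_d$ by normalized independent gamma variables $G_{dj}$. Call $d$ *good* if $G_{dt}\ge1$ and all $G_{dj}\le4$. Then $\theta_{dt}\ge1/(4r)$. On this event, $\xi_d$ has a sub-probability density bounded below on $[1,2]^s$.

Choose $\Theta(D)$ subcubes of $[1,2]^s$ whose sides and mutual distances are at least $cD^{-1/s}$. Each contains the point $\xi_d$ of a good document with probability at least $c$. Changing one document changes the number of occupied cubes by at most one. By the bounded differences inequality, w.h.p. we can select $cD$ good documents with $cD^{-1/s}$-separated points.

Apply the same argument to the gamma variables defining the topics, using the terms with $T_v=[t]$. The normalizing sums of the topics are all $\Theta(V)$ w.h.p. Normalization thus rescales the ratios by a common diagonal matrix with entries in $[c,C]$. We obtain $cV$ terms with $\phi_{tv}\ge c/V$ and with bounded, $cV^{-1/s}$-separated points $\zeta_v$. Neither selection depends on $g$, $Q$ or $I$.

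**Smoothing.** Replace the selected $\xi_d$ by disjoint cubes $\xi_d+[0,cD^{-1/s})^s$. Replace the selected $\zeta_v$ likewise, with side $cV^{-1/s}$. The two unions $X,Y$ lie in a fixed cube $\Omega$, and $|X|,|Y|\ge c$.

Each selected pair $(d,v)$ corresponds to a block of $X\times Y$ with volume $\Theta(1/(DV))$. Let $S_k$ be the union of the blocks with $g(d,v)=k$. Selected pairs have $P(d,v)\ge c/(DV)$, so for small $c_1$,

$$\sum_{k\in I}|S_k|\ge|X||Y|-CP(g\notin I)\ge c.$$

Since $Q$ is Markov, on selected pairs we can write

$$Q(d,k,v)=\frac{\theta_{dt}\phi_{tv}}Da_k(d)^2b_k(v)^2$$

with $a_k,b_k\ge0$. Regard these as step functions vanishing outside $X$ and $Y$. On each block, $\sqrt\kappa$ varies by at most $CV^{-1/s}$, because $V\le\rho D$. As the $S_k$ are disjoint,

$$\sum_{k\in I}\|\sqrt\kappa\,\mathbf 1_{S_k}-a_kb_k\|^2\le Ch^2(J_g,Q)+CV^{-2/s}.$$

By Lemma A.1 and convexity, the left side is at least $c|I|^{-2/s}$. For $|I|\le c_1V$ with $c_1$ small, the last term on the right can be absorbed. □

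### B. Proof of Proposition 4.4

**LEMMA B.1.** *Let $\hat\mu$ be the empirical distribution of $n$ independent, not necessarily identically distributed, draws from an alphabet of size $M$. Let $\mu=\mathbb E\hat\mu$. Then $\mathbb E\exp\{n\,\mathrm{KL}(\hat\mu\|\mu)/2\}\le9^M$.*

*Proof.* Let $Y_j$ be the counts and $\lambda_j$ their means, omitting symbols with mean zero. Then $n\,\mathrm{KL}=\sum_j\psi_j(Y_j)$, where

$$\psi_j(m)=m\log(m/\lambda_j)-m+\lambda_j\ge0.$$

For each $j$, specify whether $Y_j\ge\lambda_j$, and specify $l_j=\lfloor\psi_j(Y_j)\rfloor$. For a feasible specification, let $m_j$ be the compatible count closest to $\lambda_j$, and put $y_j=m_j/\lambda_j$. On the specified event, $\prod_jy_j^{Y_j}\ge\prod_jy_j^{m_j}$. Independence of the draws gives

$$\mathbb E\prod_jy_j^{Y_j}\le\exp\sum_j\lambda_j(y_j-1).$$

By Markov's inequality, the event has probability at most $e^{-\sum_j\psi_j(m_j)}\le e^{-\sum_jl_j}$. The required expectation is therefore at most $\big(2\sum_{l\ge0}e^{(l+1)/2-l}\big)^M\le9^M$. □

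**Rounding.** Fix $K$ and put $\varepsilon=1/108$. Round every positive count $n_{dk},n_{kv},n_k$ down to a power of $e^\varepsilon$, keeping zeros. There are $M=K(D+V+1)$ counts, with total $3n$.

Encode a zero count by $0$, and a positive count $m$ by $1+\lfloor\varepsilon^{-1}\log m\rfloor$. By concavity, these integers sum to at most $MB$, where $B=1+\varepsilon^{-1}\log(1+3n/M)$. All rounded arrays therefore lie in a deterministic family of size at most

$$(e(B+1))^M\le e^\Lambda,\qquad\Lambda=CK(D+V)\log\log(16+N/K).$$

Define $\tilde Q$ by the formula for $Q_z$, using the rounded counts. Then $e^{-2\varepsilon}Q_z\le\tilde Q\le e^\varepsilon Q_z$. Let $g(d,v)$ be the smallest label maximizing $\tilde Q(d,\cdot,v)$. Let $O$ be the set of pairs $(d,v)$ at which another label attains at least $e^{-3\varepsilon}$ times the maximum. Both $g$ and $O$ depend only on the rounded array.

For every $k$,

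$$Q_z(d,k,v)\le e^{3\varepsilon\mathbf 1_O(d,v)}Q_z(d,g(d,v),v).\tag{10}$$

At a pair in $O$, some label other than $g(d,v)$ has at least $e^{-6\varepsilon}\ge1/2$ times its $Q_z$-mass. Since $(1-y)^2+y^2/2\ge1/3$ for all $y$, this pair contributes at least $P(d,v)/3$ to $h^2(J_g,Q_z)$. Hence

$$P(O)\le3h^2(J_g,Q_z).\tag{11}$$

**Deviations for a fixed array.** Let $Q^\circ(d,k,v)=J_g(d,k)J_g(v\mid k)$. Put $z'_{di}=g(d,x_{di})$ and $Q'=Q_{z'}$. Let $n_O$ count the tokens in $O$, and define

$$A=\sum_{d,i}\log\frac{P(d,x_{di})}{Q^\circ(d,z'_{di},x_{di})}.$$

For $\tau>0$, with probability at least $1-4e^{-\tau}$,

$$\begin{aligned}A&\ge nh^2(J_g,Q^\circ)-2\tau,\\ n\,\mathrm{KL}(Q'\|Q^\circ)&\le5K(D+V)+4\tau,\\ n_O&\le2nP(O)+\tau.\end{aligned}\tag{12}$$

Each line follows from Markov's inequality. For the first, independence and the AM–GM inequality over documents give $\mathbb Ee^{-A/2}\le(1-h^2(J_g,Q^\circ)/2)^n$. For the second, the chain rule bounds the divergence by the sum of the divergences of the $(d,k)$ and $(k,v)$ marginals, and Lemma B.1 applies to each. For the third, use $\mathbb Ee^{n_O}\le e^{(e-1)nP(O)}$.

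Take $\tau=\Lambda+KD$. By a union bound, (12) holds for all rounded arrays and all $K$, except with probability at most $\sum_K4e^{-KD}\le Ce^{-D}$.

**Comparison.** The logarithm of a ratio of Markov distributions is a function of $(d,k)$ plus a function of $(k,v)$. The empirical distribution of $(d,z'_{di},x_{di})$ shares both these marginals with $Q'$. Thus, for every Markov $Q$,

$$\sum_{d,i}\log\frac{Q'}Q(d,z'_{di},x_{di})=n\,\mathrm{KL}(Q'\|Q).$$

Using this identity for $Q^\circ$ and $Q_z$, together with (2) and (10), gives

$$F(z)-\mathcal L_0\ge A-n\,\mathrm{KL}(Q'\|Q^\circ)+n\,\mathrm{KL}(Q'\|Q_z)-3\varepsilon n_O.$$

The triangle inequality for $h$ gives

$$\tfrac13h^2(J_g,Q_z)\le h^2(J_g,Q^\circ)+\mathrm{KL}(Q'\|Q^\circ)+\mathrm{KL}(Q'\|Q_z).$$

Combining these two inequalities with (11) and (12),

$$F(z)-\mathcal L_0\ge\big(\tfrac13-18\varepsilon\big)nh^2(J_g,Q_z)-10K(D+V)-11\tau.$$

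Finally, $\frac13-18\varepsilon=\frac16$. □

### C. Proof of Proposition 4.5

We find an event that is typical for the corpus but exponentially unlikely under the DNML code with large $K$.

**A typical event.** W.h.p., two topics, say $\phi_1$ and $\phi_2$, satisfy $\phi_1(W)-\phi_2(W)\ge c$ for some $W\subset[V]$. In Theorem 3.2 this follows from $R\ge2$. In Theorem 3.1, the gamma representation and the law of large numbers give $cV$ terms with $T_v=[t]$ and $\phi_{1v}-\phi_{2v}\ge c/V$.

Put

$$a_d=p_d(W)-\frac1D\sum_{d'}p_{d'}(W),\qquad b(v)=\mathbf 1_W(v)-\frac{|W|}V,\qquad U=\sum_{d,i}a_db(x_{di}).$$

Both $a$ and $b$ sum to zero and are bounded by one in absolute value. The empirical covariance of the $\theta_d$ converges to a positive multiple of the projection orthogonal to $(1,\dots,1)$. Hence, w.h.p., $D^{-1}\sum_da_d^2\ge2\gamma$ for a constant $\gamma>0$.

Condition on such $\theta,\phi$. Then $U$ has mean $N\sum_da_d^2\ge2\gamma n$ and variance at most $n$. So $U\ge\gamma n$ w.h.p.

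**The labels of one document.** Let $(m_1,\dots,m_K)$ be the counts of a string of length $N$ drawn from the multinomial NML distribution, with $K>c_0N$. We claim that

$$\mathbb E\exp\Big(\lambda\sum_k\tau_km_k\Big)\le\exp(C\lambda^2N+CN^{2/3})\tag{13}$$

whenever $\sum_k\tau_k=0$, $|\tau_k|\le2$ and $0\le\lambda\le\lambda_0$. Here $\lambda_0>0$ and $C$ depend only on $c_0$, and $N$ is large.

Let $G(y)=\sum_{j\ge0}j^jy^j/j!$ for $0<y<1/e$. Let $Y_1,\dots,Y_K$ be independent with $\Pr(Y_k=j)=j^jy^j/(j!\,G(y))$, and put $S=\sum_kY_k$. Conditional on $S=N$, they have the law of the counts $(m_k)$.

The mean of $Y_1$ increases continuously from $0$ to $\infty$ with $y$. Choose $y$ so that $\mathbb ES=N-N^{2/3}$. Since $\mathbb EY_1\le1/c_0$, this $y$ is bounded away from $1/e$. In any such range, the mean and variance of $Y_1$ are $\Theta(y)$. Thus $Ky=\Theta(N)$. For small $\lambda_0$, a second-order expansion of the cumulant generating functions gives

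$$\mathbb E\exp\Big(\lambda\sum_k\tau_kY_k\Big)\le e^{C\lambda^2N}.$$

It remains to show that $\Pr(S=N)\ge e^{-CN^{2/3}}$. By Chebyshev's inequality, some $j\in[N-2N^{2/3},N]$ has $\Pr(S=j)\ge cN^{-2/3}$. The coefficients of $G'$ dominate those of $G$. Comparing coefficients in $(G^K)'=KG'G^{K-1}$ therefore gives

$$\frac{\Pr(S=l+1)}{\Pr(S=l)}\ge\frac{Ky}{l+1}\ge c\qquad(l<N).$$

Iterating from $j$ to $N$ proves (13).

**The DNML distribution.** The function $\mathsf Q_K(x,z)=e^{-\mathcal L(z,K)}$ is a probability distribution. It draws the label strings of the documents independently by NML. Given $z$, it draws the term strings of the labels independently by NML.

Fix $z$ and put $\Delta_k=\sum_da_dn_{dk}$. Let $U_k$ be the contribution to $U$ of a used label $k$, and let $\bar b_k$ be the average of $b$ over its tokens.

Given its term counts, the string for label $k$ is uniformly permuted, and $U_k$ has mean $\Delta_k\bar b_k$. A transposition changes $U_k$ by at most $4$. The Azuma–Hoeffding bound for random permutations thus bounds the conditional expectation of $e^{\lambda U_k}$ by $\exp(\lambda\Delta_k\bar b_k+8\lambda^2n_k)$.

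NML is invariant under permutations of the vocabulary, so $\bar b_k\in[-1,1]$ has mean zero. By convexity,

$$\mathbb E_{\mathsf Q_K}[e^{\lambda U}\mid z]\le e^{8\lambda^2n}\prod_k\cosh(\lambda\Delta_k)=e^{8\lambda^2n}\,\mathbb E_\sigma\exp\Big(\lambda\sum_k\sigma_k\Delta_k\Big),$$

where the $\sigma_k$ are independent uniform signs.

Since $\sum_k\Delta_k=0$, we may subtract the average $\bar\sigma$ from each $\sigma_k$. For fixed $\sigma$, apply (13) to each document with $\tau_k=a_d(\sigma_k-\bar\sigma)$. This gives

$$\mathbb E_{\mathsf Q_K}e^{\lambda U}\le\exp(C\lambda^2n+CnN^{-1/3}).$$

A small fixed $\lambda$ now yields $\mathsf Q_K(U\ge\gamma n)\le e^{-2cn}$ for large $N$, uniformly over $K>c_0N$.

**Change of measure.** Let $E_K$ be the set of corpora with $U\ge\gamma n$ and $\min_z\mathcal L(z,K)<\mathcal L_0+cn$. A corpus $x\in E_K$ has true probability

$$e^{-\mathcal L_0}\le e^{cn}\sum_z\mathsf Q_K(x,z).$$

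Hence $\Pr(E_K)\le e^{-cn}$. A union bound over $K\le n$, together with $U\ge\gamma n$ w.h.p., completes the proof. □
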